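# A Short Proof of a Recovery Guarantee for Smooth Functions from Spectrogram Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Perlmutter, Sissouno, Viswanathan, and Iwen gave an algorithm that approximates, up to a global phase, a $\mathcal{C}^k$ function supported in $[-\pi,\pi]$ from its spectrogram at $d$ frequencies. Their guarantee assumes a nondegenerate trigonometric polynomial mask and a monotonicity condition on the local maxima of the Fourier coefficient magnitudes. We give a short, self-contained proof of this guarantee, which also improves the $L^2$ error bound from $\mathcal{O}(d^{-(k-3)/2})$ to $\mathcal{O}(d^{-(k-1)})$. As in the original argument, the monotonicity condition is applied to windows with non-integer centers. We show that the guarantee is false if the condition is imposed only at integer centers.**

***Index Terms*—phase retrieval, spectrogram inversion, Wigner deconvolution, angular synchronization.**

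## I. Introduction

Phaseless imaging with a shifted periodic grating leads to the problem of determining a smooth function $f:\mathbb{R}\to\mathbb{C}$, supported in $[-\pi,\pi]$, from finitely many of the numbers

$$Y_{\omega,\ell}:=\left|\int_{-\pi}^{\pi}f(x)\,m\!\left(x-\frac{2\pi\ell}{L}\right)e^{-ix\omega}\,dx\right|^2,\tag{1}$$

where the mask $m$ is known. Perlmutter, Sissouno, Viswanathan, and Iwen [1] proposed an algorithm for this problem and bounded its error. We prove their theorem for the same algorithm, with a better rate, using only elementary Fourier analysis.

### A. Notation

Let $d$ be odd, and let $\rho\le\delta$ be even with $4\delta\le d$. Let $2\le\kappa\le\rho$ and $L=\rho+\kappa$. (In [1], $L$ is also required to divide $d$. We do not need this.) Set

$$\Omega:=\{n\in\mathbb{Z}:|n|<d/2\},\qquad \mathcal{B}:=\{n\in\mathbb{Z}:|n|<(d-\delta)/2\},$$

and let $\mathcal{L}$ be a set of $L$ consecutive integers. The data are the $Y_{\omega,\ell}$ with $\omega\in\Omega$ and $\ell\in\mathcal{L}$.

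We write $\langle n\rangle$ for the element of $\Omega$ congruent to $n$ modulo $d$. For vectors indexed by $\Omega$, the Fourier transform and cyclic convolution are

$$(\mathbf{F_d}\mathbf{x})_q=\sum_{p\in\Omega}x_pe^{-2\pi ipq/d},\qquad(\mathbf{x}\circledast\mathbf{y})_\omega=\sum_{p\in\Omega}x_p\,y_{\langle\omega-p\rangle}.$$

Quotients of vectors are taken entry by entry. Norms of functions are those of $L^2(-\pi,\pi)$. Ties in an $\arg\max$ are broken by a fixed rule, and $\arg 0:=0$.

### B. Main Result

The mask is a trigonometric polynomial

$$m(x)=\sum_{|p|\le\rho/2}\widehat m(p)e^{ipx},\tag{2}$$

with $\widehat m(p):=0$ for $|p|>\rho/2$. For $|j|<\kappa$, define the vector $\mathbf{w}^j$ by $w^j_p:=\widehat m(p)\overline{\widehat m(p-j)}$. As in [1], let $\mu$ be the infimum of $|(\mathbf{F_d}\mathbf{w}^j)_q|$ over $|j|<\kappa$, $q\in\Omega$, and $d$. We use only that $\mu$ is a lower bound for these numbers at the given $d$.

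Let $c_n:=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)e^{-inx}dx$, and for real $t$ put

$$D_t:=\max_{|p-t|<\kappa/2}|c_p|.$$

The hypothesis of [1] is that $D_s\ge D_t$ whenever $|s|\le|t|$. We assume only its consequence [1, Remark 1], namely

$$D_t\ge|c_n|\quad\text{for all }t\in\mathbb{R}\text{ and }n\in\mathbb{Z}\text{ with }|t|<|n|.\tag{3}$$

Our error bound is governed by the tail

$$\sigma:=\Big(\sum_{|n|\ge d/8}|c_n|^2\Big)^{1/2}.$$

**Theorem 1.** *Let $k\ge2$, and let $f\in\mathcal{C}^k(\mathbb{R})$ be supported in $[-\pi,\pi]$ and satisfy (3). If $\mu>0$, then the output $f_e$ of Algorithm 1 below satisfies*

$$\min_{\theta\in[0,2\pi]}\|e^{i\theta}f-f_e\|\le\frac{5\|m\|}{\mu^{1/2}}\,d\,\sigma\le\frac{C}{\mu^{1/2}}\left(\frac1d\right)^{k-1},$$

*where $C=2\cdot8^k\|m\|\,\|f^{(k)}\|$.*

Since $\rho,\delta\ge1$ and $k-1\ge(k-3)/2$, this implies the bound

$$C\left(\frac{\rho^{1/2}\delta^{1/4}}{\mu^{1/2}}\left(\frac1d\right)^{(k-3)/2}+\left(\frac1d\right)^{(k-2)/2}\right)$$

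stated for $k\ge4$ in [1, Theorem 1].

**Remark 1.** The range of the subscript of $D$ is not specified in [1], and it matters. The proof of [1, Lemma 4] applies (3) at the centers of the search windows of Algorithm 2. These centers are half-integers, because $L\mid d$ forces $\kappa$ to be odd. We therefore allow non-integer centers. Section IV shows that the theorem of [1] is false if its hypothesis is read for integer centers only.

Monotonicity at integer centers does suffice when the window width $\kappa$ in the definition of $D$ is replaced by a positive integer $\beta\le\kappa-1$. This is the "$\beta$ Fourier decay" of [2], and it gives (3) upon rounding $t$ to a nearest integer.

### C. Related Work

The proof in [1] truncates $f$, converts the truncated measurements into discrete ones, and applies the aliased Wigner deconvolution theorem of [3]. It then adapts two lemmas of [4], treating large and small coefficients separately. The later paper [2] also proceeds through discretization and [3]. It covers noisy data and compactly supported masks, which we do not consider.

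Several of our ingredients are known. Wigner deconvolution goes back to Rodenburg and Bates [5]. Identity (5) below is the Fourier series form of a standard calculation for discrete signals, found in [3] and [6, Section II]. Greedy phase propagation and its analysis by telescoping appear in [4], and Lemma 2 is an additive version of [1, Lemma 4]. The example in Section IV rests on the familiar fact that gaps in the support obstruct recovery [7], [8].

The simplification comes from two changes. First, we neither truncate nor sample $f$. The data are exactly a convolution on $\mathbb{Z}$, and the algorithm inverts the corresponding cyclic convolution. The two differ only in wrap-around terms, each containing a product of two tail coefficients. Second, we bound the phase error after weighting it by the size of the coefficient, so that one estimate covers all coefficients.

## II. Wigner Deconvolution

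We begin by restating the algorithm of [1].

---

**Algorithm 1** (Reconstruction [1])

**Inputs:** the measurements (1) and the mask (2).

**Steps**

1. For $|j|<\kappa$ and $\omega\in\Omega$, let $g^j_\omega=\frac{1}{4\pi^2L}\sum_{\ell\in\mathcal{L}}Y_{\omega,\ell}\,e^{2\pi ij\ell/L}$.
2. Let $\boldsymbol{\xi}^j=\mathbf{F_d}^{-1}\big(\mathbf{F_d}\mathbf{g}^j/\mathbf{F_d}\mathbf{w}^j\big)$, so that $\mathbf{w}^j\circledast\boldsymbol{\xi}^j=\mathbf{g}^j$.
3. For $p,q\in\Omega$ with $|p-q|<\kappa$, let $A_{p,q}=\frac12\big(\xi^{q-p}_p+\overline{\xi^{p-q}_q}\big)$. Let $a_p=\sqrt{|A_{p,p}|}$.
4. For $n\in\mathcal{B}$, obtain $n_0,\dots,n_b$ from Algorithm 2 and let $\alpha_n=\sum_{\ell=0}^{b-1}\arg A_{n_{\ell+1},n_\ell}$.

**Output:** $f_e(x)=\sum_{n\in\mathcal{B}}a_ne^{i\alpha_n}e^{inx}$.

---

Only the normalization differs from [1]. The quotient formed there has numerator $4\pi^2L\,\mathbf{F_d}\mathbf{g}^j$ and denominator $d^2\,\mathbf{F_d}\mathbf{w}^j$. It is multiplied by $d^4/(4\pi^2L)$ and later divided by $d^2$, so all these factors cancel.

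The first lemma does not use (3). Put

$$M:=\sum_p|\widehat m(p)|^2\qquad\text{and}\qquad\epsilon:=\frac{2M\sigma^2}{\mu}.$$

**Lemma 1.** *If $\mu>0$, then*

$$|A_{p,q}-c_p\overline{c_q}|\le\epsilon\quad\text{for all }p,q\in\Omega\text{ with }|p-q|<\kappa.\tag{4}$$

*Proof.* Fix $|j|<\kappa$, drop the superscript $j$, and let $z_n:=c_n\overline{c_{n+j}}$ for $n\in\mathbb{Z}$. Substituting (2) into (1) gives

$$Y_{\omega,\ell}=4\pi^2\sum_{|p|,|q|\le\rho/2}\widehat m(p)\overline{\widehat m(q)}\,c_{\omega-p}\overline{c_{\omega-q}}\,e^{2\pi i(q-p)\ell/L}.$$

Since $|j+q-p|<\kappa+\rho=L$, the sum over $\ell$ in Step 1 keeps only the terms with $q=p-j$. Thus

$$g_\omega=\sum_{|p|\le\rho/2}w_p\,z_{\omega-p}.\tag{5}$$

By Step 2, the error $\mathbf{h}:=(\xi_n-z_n)_{n\in\Omega}$ therefore satisfies

$$(\mathbf{w}\circledast\mathbf{h})_\omega=\sum_{|p|\le\rho/2}w_p\,\big(z_{\omega-p}-z_{\langle\omega-p\rangle}\big).$$

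A term vanishes unless $\omega-p\notin\Omega$. In that case both $\omega-p$ and $\langle\omega-p\rangle$ have absolute value at least $(d-\rho)/2\ge3d/8$. For fixed $p$, each of these two indices is an injective function of $\omega\in\Omega$. Hence

$$\|\mathbf{w}\circledast\mathbf{h}\|_1\le2\sum_p|w_p|\sum_{|n|\ge3d/8}|z_n|\le2M\sigma^2,$$

where we applied Cauchy–Schwarz to each sum and used $|j|\le d/4$. Fourier inversion and the convolution theorem now give

$$\|\mathbf{h}\|_\infty\le\|\mathbf{F_d}\mathbf{h}\|_\infty\le\frac{\|\mathbf{F_d}(\mathbf{w}\circledast\mathbf{h})\|_\infty}{\mu}\le\frac{\|\mathbf{w}\circledast\mathbf{h}\|_1}{\mu}\le\epsilon.$$

So both numbers averaged in Step 3 lie within $\epsilon$ of $c_p\overline{c_q}$. ☐

## III. Angular Synchronization

Throughout this section, the hypotheses of Theorem 1 are in force. Phases are propagated along the following paths.

---

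**Algorithm 2** (Path selection [1])

**Inputs:** the amplitudes $(a_p)_{p\in\Omega}$ and a target $n\in\mathcal{B}$.

**Steps**

1. Let $n_0=\arg\max_{p\in\mathcal{B}}a_p$ and $b=0$.
2. While $|n-n_b|>\kappa/2$: put $t=n_b+\frac{\kappa}{2}\operatorname{sign}(n-n_b)$, let $n_{b+1}=\arg\max_{|p-t|<\kappa/2}a_p$, and increase $b$ by one.
3. Let $n_{b+1}=n$ and increase $b$ by one.

**Output:** the path $n_0,\dots,n_b$.

---

The last step is printed in [1] as "$n_b\leftarrow n$". We read it as appending $n$. Overwriting would erase $n_0$ whenever the loop is not entered, whereas [1, Section IV] requires every path to start at $n_0$.

**Lemma 2.** *For each $n\in\mathcal{B}$, Algorithm 2 returns a path in $\Omega$ with $b\le d$ steps, each of length less than $\kappa$, and*

$$|c_{n_\ell}|^2\ge|c_n|^2-4\epsilon\quad\text{for }0\le\ell\le b.$$

*Proof.* By symmetry, suppose $n\ge n_0$. A pass through the loop that starts from $n_\ell\in[n_0,n-\kappa/2)$ has its center $t$ in $(n_0,n)$, and it produces $n_{\ell+1}\in(n_\ell,n+\kappa/2)$. So either the loop stops or the next pass is of the same kind. All search windows lie in $\Omega$, since $n_0,n\in\mathcal{B}$ and $\kappa\le\delta$. Thus $n_0<\dots<n_{b-1}$ are distinct points of $\Omega$, and $b\le d$. The steps are shorter than $\kappa$ by construction.

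By (4), $\big|a_p^2-|c_p|^2\big|\le\epsilon$. An index that maximizes $a_p$ over a set therefore maximizes $|c_p|^2$ over that set to within $2\epsilon$. In particular, $|c_{n_0}|^2\ge|c_n|^2-2\epsilon$. Every center satisfies $|t|<\max(|n_0|,|n|)$, so (3) gives

$$D_t^2\ge\min\big(|c_{n_0}|^2,|c_n|^2\big)\ge|c_n|^2-2\epsilon.$$

The index selected from this window loses at most another $2\epsilon$. ☐

Write $\phi_p:=\arg c_p$, and note that $n_0$ is the same for all targets.

**Lemma 3.** *For every $n\in\mathcal{B}$,*

$$\big|a_ne^{i\alpha_n}-e^{-i\phi_{n_0}}c_n\big|\le3\sqrt{d\epsilon}.$$

*Proof.* For $r,s\ge0$ and real $\psi,\psi'$, the triangle inequality gives

$$r|e^{i\psi}-e^{i\psi'}|\le|r-s|+|se^{i\psi}-re^{i\psi'}|\le2|se^{i\psi}-re^{i\psi'}|.$$

Let $\lambda:=\min_\ell|c_{n_\ell}|^2$. For a step $(p,q)=(n_{\ell+1},n_\ell)$, take $r=|c_pc_q|\ge\lambda$ and $s=|A_{p,q}|$. By (4),

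$$\lambda\,\big|e^{i\arg A_{p,q}}-e^{i(\phi_p-\phi_q)}\big|\le2\epsilon.$$

The differences $\phi_p-\phi_q$ telescope along the path. Moreover, the distance between two products of unimodular numbers is at most the sum of the distances between corresponding factors. Hence

$$\Delta:=\big|e^{i\alpha_n}-e^{i(\phi_n-\phi_{n_0})}\big|\quad\text{satisfies}\quad\lambda\Delta\le2d\epsilon.$$

Using Lemma 2, together with $\Delta\le2$ and $d\ge8$, we obtain

$$|c_n|^2\Delta^2\le(\lambda+4\epsilon)\Delta^2\le4d\epsilon+16\epsilon\le6d\epsilon.$$

Also $(a_n-|c_n|)^2\le\big|a_n^2-|c_n|^2\big|\le\epsilon$. The quantity in the lemma is therefore at most

$$\big|a_n-|c_n|\big|+|c_n|\Delta\le\sqrt\epsilon+\sqrt{6d\epsilon}\le3\sqrt{d\epsilon}.\qquad\square$$

*Proof of Theorem 1.* The set $\mathcal{B}$ has at most $d$ elements, and every $n\notin\mathcal{B}$ has $|n|\ge d/8$. By Parseval's identity and Lemma 3,

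$$\frac1{2\pi}\big\|e^{-i\phi_{n_0}}f-f_e\big\|^2\le9d^2\epsilon+\sigma^2\le\frac{19\,d^2M\sigma^2}{\mu},$$

where we used $\mu\le(\mathbf{F_d}\mathbf{w}^0)_0=M$. Since $2\pi M=\|m\|^2$, this proves the first inequality.

For the second, $f$ and its first $k$ derivatives vanish at $\pm\pi$, so $f^{(k)}$ has Fourier coefficients $(in)^kc_n$. Thus

$$\sigma^2\le\left(\frac8d\right)^{2k}\sum_{n\in\mathbb{Z}}n^{2k}|c_n|^2=\left(\frac8d\right)^{2k}\frac{\|f^{(k)}\|^2}{2\pi},$$

and $5/\sqrt{2\pi}<2$. ☐

## IV. Integer Centers Do Not Suffice

This section justifies Remark 1 and is not needed for Theorem 1. For odd $\kappa$, a window with an integer center contains $\kappa$ integers, while Algorithm 2 searches only $\kappa-1$.

**Proposition 1.** *Fix $k\ge2$, $\rho$, $\delta$, an odd $\kappa$, and a mask with $\mu>0$. There is an $f\in\mathcal{C}^k(\mathbb{R})$, supported in $[-\pi,\pi]$, with $D_n\ge D_{n'}$ for all integers $|n|\le|n'|$, such that $\min_\theta\|e^{i\theta}f-f_e\|$ does not tend to zero as $d\to\infty$ through odd multiples of $L$.*

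*Proof.* Let $G_\pm(x):=(1+\cos x)^k(1\pm\eta\sin x)$ with $\eta$ real. These functions are real, and $G_-(x)=G_+(-x)$. So $|\widehat G_\pm(r)|$ is even in $r$ and does not depend on the sign. It vanishes for $|r|>k+1$. When $\eta=0$ it equals $2^{-k}\binom{2k}{k+r}$, which decreases strictly for $0\le r\le k+1$. Fix $\eta>0$ small enough to preserve this decrease.

Put $f_\pm(x):=G_\pm(\kappa x)$ on $[-\pi,\pi]$ and $f_\pm:=0$ elsewhere. Since $\kappa$ is odd, $G_\pm(\kappa x)$ vanishes to order $2k$ at both endpoints, so $f_\pm\in\mathcal{C}^k(\mathbb{R})$. Its Fourier coefficient at $\kappa r$ is $\widehat G_\pm(r)$, and all the others vanish. The window centered at an integer $n$ contains exactly one multiple of $\kappa$, the one nearest to $n$. Hence $D_n$ is a nonincreasing function of $|n|$ on the integers.

For $d>8\kappa(k+1)$ we have $\sigma=0$. Lemma 1 then gives $A_{p,p}=|c_p|^2$, and $A_{p,q}=0$ for $0<|p-q|<\kappa$. These entries are the same for $f_+$ and $f_-$, so Algorithm 1 returns the same output for both. If both errors tended to zero, $f_+$ would be a unimodular multiple of $f_-$. This is impossible, because $f_+(0)=f_-(0)\ne0$ and $f_+\ne f_-$. ☐

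## V. Future Work

The factor $d$ in the first bound of Theorem 1 arises from charging the worst-case error $\epsilon$ to every step of every path. It would be interesting to know how far this factor can be reduced. Another question is whether the compactly supported masks of [2], for which the sum in (5) is no longer finite, admit an equally direct treatment.
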